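# Distributional regression: optimal CRPS-regret for model selection and convex aggregation under arbitrary tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasters routinely select or combine $M$ competing models on a validation sample of size $N$, using the Continuous Ranked Probability Score (CRPS). We determine the minimax regret of both tasks, up to universal constants, for every marginal law of the response that has a finite mean. Let $w(u)$ be the length of the central interval of probability $1-u$ of this law. The regret is $\int_0^{\log M/N}w$ for model selection and

$$\sup\Big\{\int_0^1 hw:\ 0\le h\le1,\quad N\|h\|_1\,e^{N\|h\|_2^2}\le M\Big\}$$

for convex aggregation. One procedure attains both rates, in expectation and with optimal deviations. It does not know the law and needs no assumption on the models. Under a moment condition of order $p$, a transition occurs at $p=2$. For $1<p\le2$, competing with all mixtures costs no more than competing with the best model, namely $(\log M/N)^{1-1/p}$. For $p>2$ and $M\le\sqrt N$, it costs $M^{1-2/p}/N^{1-1/p}$.

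## 1 Introduction

**Motivation and related literature.** A distributional regression method predicts the whole conditional law of a response $Y\in\mathbb R$ given covariates $X\in\mathbb R^d$. Such predictions are commonly assessed by the CRPS (Matheson and Winkler, 1976; Gneiting and Raftery, 2007). A forecaster who has trained $M$ models would like to do as well as the best of them, or as their best mixture. We ask how closely this can be achieved with $N$ validation observations. For responses such as rainfall or insurance losses, the answer has to account for the tails.

For point prediction with squared loss, the optimal rates go back to Tsybakov (2003). They are $\log M/N$ for selection. For convex aggregation they are $M/N$ if $M\le\sqrt N$, and $\sqrt{\log(eM/\sqrt N)/N}$ otherwise. With bounded data they hold with high probability (Lecué, 2013; Lecué and Rigollet, 2014). Heavy tails have been treated for bounded predictors (Audibert, 2009) and under moment comparison conditions (Mendelson, 2019).

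The CRPS is mixable on a bounded interval (V'yugin and Trunov, 2019), which gives the rate $\log M/N$ there. Berrisch and Ziel (2023) obtain fast rates for combining quantiles under density conditions. Nonparametric estimation is studied by Pic et al. (2023), Madrid Padilla et al. (2025) and Kunkel et al. (2026).

The closest work is Dombry and Zaoui (2024), who allow unbounded responses and minimize the validation error. When the response and the absolute moments of the models are sub-Gaussian, their bounds have order $\sqrt{\log M/N}$ for selection and $\sqrt{M\log N/N}$ for convex aggregation. With $p\ge2$ moments, they have order $M^{1/p}N^{-1/2}$ and $N^{-p/(2(p+M))}$. They leave the minimax rates open.

**Contributions.** We find both minimax rates, separately for each marginal law of $Y$, together with their dependence on the confidence level. The upper bound holds for arbitrary models. The lower bound holds even if the marginal law is known and the benchmark contains the true conditional distribution.

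The main point is the rate of convex aggregation, which does not follow from truncating the response and applying the bounded theory. With $p>2$ moments and $M\le\sqrt N$, truncation gives $(M/N)^{1-1/p}$, which is too large by a factor $M^{1/p}$.

**Structure of the paper.** Section 2 sets up the problem. Section 3 states the upper bound (Theorem 1), the lower bound (Theorem 2) and their consequences. Section 4 gives examples. All proofs are in the appendices.

## 2 Background and main goals

### 2.1 The CRPS and its risk

The CRPS of a distribution function $F$ at an observation $y$ is

$$S(F,y)=\int_{\mathbb R}\big(F(z)-\mathbf 1\{y\le z\}\big)^2dz.$$

A model is a measurable map $x\mapsto F_x$ into distribution functions. If $(X,Y)\sim P$, its risk is $\mathcal R(F)=\mathbb E[S(F_X,Y)]$. We make a single assumption.

**Assumption 1** (integrability). The marginal law $G$ of $Y$ has a finite mean.

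The true conditional distribution $F^*$ then has finite risk, and

$$\mathcal R(F)-\mathcal R(F^*)=\mathbb E\int\big(F_X(z)-F^*_X(z)\big)^2dz.\tag{1}$$

### 2.2 Model selection and convex aggregation

Let $F^1,\dots,F^M$, with $M\ge2$, be a dictionary of models. We regard it as deterministic, which amounts to conditioning on the training data. For $\lambda$ in the simplex $\Lambda_M$, put $F^\lambda=\sum_m\lambda_mF^m$.

An *aggregate* $\hat F$ is any model computed from the dictionary and $N$ independent copies of $(X,Y)$. It need not be one of the $F^\lambda$. Its regrets are

$$\Delta_{\rm MS}=\mathcal R(\hat F)-\min_m\mathcal R(F^m),\qquad \Delta_{\rm CA}=\mathcal R(\hat F)-\min_{\lambda\in\Lambda_M}\mathcal R(F^\lambda).$$

The second minimum exists by Fatou's lemma. We discard the trivial case of an infinite benchmark. The symbol $\bullet$ stands for MS or CA.

**Goal 1:** for every $G$, determine the minimax regret

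$$\mathfrak M_\bullet(G,M,N)=\sup_{F^1,\dots,F^M}\ \inf_{\hat F}\ \sup_{P:\,Y\sim G}\mathbb E[\Delta_\bullet].$$

**Goal 2:** attain it without knowing $G$, with the best dependence on the confidence level.

Below, $c$ and $C$ are positive universal constants that may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

## 3 Main results

### 3.1 The two rates

Put $w(u)=G^{-1}(1-u/2)-G^{-1}(u/2)$ for $0<u<1$, and $w(u)=0$ for $u\ge1$. This function is nonincreasing and integrable, so $W(t)=\int_0^tw$ is concave.

**Definition 1.** A measurable function $h:(0,1)\to[0,1]$ is *admissible* if $N\|h\|_1\exp(N\|h\|_2^2)\le M$. We set

$$\psi_{\rm MS}=W\Big(\frac{\log M}N\Big),\qquad \psi_{\rm CA}=\sup_{h\text{ admissible}}\int_0^1hw.$$

The second rate reduces to a one-dimensional maximization.

**Proposition 1.** *With $a=\log M/N$,*

$$\psi_{\rm CA}\asymp\psi_{\rm MS}+\sup_{a\le v\le M^2/N}\Big(\frac1N\log\Big(\frac{eM^2}{Nv}\Big)\int_a^vw^2\Big)^{1/2}.$$

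### 3.2 Upper bound

**Theorem 1.** *Let $N\ge16$ and $e^{-N}\le\delta\le1/2$. For every dictionary there is an aggregate, depending on $\delta$ but not on $P$, with the following property. Under Assumption 1, for each $\bullet\in\{{\rm MS},{\rm CA}\}$, the inequality*

$$\Delta_\bullet\le C\Big[\psi_\bullet+W\Big(\frac{\log(1/\delta)}N\Big)\Big]$$

*holds with probability at least $1-\delta$, and also in expectation.*

The procedure cuts the axis of thresholds $z$ into windows at order statistics of the responses, and aggregates on each window separately. Two features make it optimal. First, the stochastic error on a window involves only the size of the response, and never that of the forecasts. Second, the error adapts to the competing vector $\lambda$, so that each weight $\lambda_m$ is in effect charged in one window only.

### 3.3 Lower bound and minimax regret

**Theorem 2.** *Let $G$ satisfy Assumption 1, let $0<\delta\le1/8$, and let $\bullet\in\{{\rm MS},{\rm CA}\}$. There are a dictionary and finitely many laws $P$, all with $Y\sim G$, such that every aggregate satisfies*

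$$\mathbb P\Big(\Delta_\bullet\ge c\Big[\psi_\bullet+W\Big(\frac{\log(1/\delta)}N\Big)\Big]\Big)>\delta$$

*under one of them. Under each of these laws, $\mathbb E[F^m_X]=G$ for every $m$, and $F^*$ belongs to the dictionary (case MS) or to its convex hull (case CA).*

The proof explains Definition 1. One hides $h(u)$ unknown signs per observation at level $u$, and each sign costs about $w(u)/N$. The signs index the vertices of a box of dimension about $k=N\|h\|_1$ and squared radius about $L=N\|h\|_2^2$. The convex hull of $O(ke^{O(L)})$ forecasts can contain this box.

The regret in Theorem 2 is nonnegative by (1). Taking $\delta=1/8$ there and $\delta=1/2$ in Theorem 1 settles Goal 1.

**Corollary 1.** *For every $G$ with a finite mean, $M\ge2$ and $N\ge16$,*

$$\mathfrak M_{\rm MS}(G,M,N)\asymp\psi_{\rm MS},\qquad \mathfrak M_{\rm CA}(G,M,N)\asymp\psi_{\rm CA}.$$

### 3.4 Moment assumptions

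**Corollary 2.** *Let $p>1$, $N\ge16$ and $\log M\le N$. Up to constants depending on $p$, the minimax regret over all laws with $\mathbb E|Y|^p\le1$ is $(\log M/N)^{1-1/p}$ for model selection. For convex aggregation it is*

$$\begin{cases}(\log M/N)^{1-1/p},&1<p\le2,\\[2pt] M^{1-2/p}/N^{1-1/p},&p>2,\ M\le\sqrt N,\\[2pt] \sqrt{\log(eM/\sqrt N)/N},&p>2,\ M>\sqrt N.\end{cases}$$

*The rates are unchanged if one also requires $\mathbb E[m_1(F^m_X)^p]\le1$ for all $m$, where $m_1(F)=\int|y|\,F(dy)$.*

For $p\ge2$, the last setting is that of Dombry and Zaoui (2024, Assumption 5), up to scaling.

## 4 Examples

### 4.1 Common response laws

Let $2\le M\le\sqrt N$. Proposition 1 gives the following rates, with constants depending on the law. The second column is the order of $w(u)$ for $u\le1/2$.

| Law | $w(u)$ | Selection | Convex aggregation |
|---|---|---|---|
| Uniform | $1$ | $\frac{\log M}N$ | $\frac MN$ |
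| Gaussian | $\sqrt{\log(1/u)}$ | $\frac{\log M}N\sqrt{\log N}$ | $\frac MN\sqrt{\log(eN/M^2)}$ |
| Exponential | $\log(1/u)$ | $\frac{\log M}N\log N$ | $\frac MN\log(eN/M^2)$ |
| Pareto, $\alpha>2$ | $u^{-1/\alpha}$ | $(\frac{\log M}N)^{1-1/\alpha}$ | $M^{1-2/\alpha}/N^{1-1/\alpha}$ |
| Pareto, $\alpha=2$ | $u^{-1/2}$ | $\sqrt{\log M/N}$ | $\log M/\sqrt N$ |
| Pareto, $1<\alpha<2$ | $u^{-1/\alpha}$ | $(\frac{\log M}N)^{1-1/\alpha}$ | $(\frac{\log M}N)^{1-1/\alpha}$ |

Since the dictionary is arbitrary, the upper bounds apply without further checks to parametric models, distributional networks, nearest neighbors and random forests.

### 4.2 Minimization of the validation error

Under a moment condition, the bound of Theorem 1 is polylogarithmic in $1/\delta$. The usual procedures do not share this property, for the familiar reason that one rare observation can dominate an average.

**Proposition 2.** *Let $p>1$ and $N^{1-p}/2\le\delta\le1/20$. There are a law and two models satisfying all the moment conditions of Corollary 2 with the following property. Minimizing the validation error, over the dictionary or over its convex hull, has regret at least $\frac18(2\delta)^{-1/p}N^{-1+1/p}$ with probability greater than $\delta$.*

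## 5 Conclusion

The worst-case cost of selecting or mixing forecasts under the CRPS is determined by the interquantile ranges of the response. Assumptions on the tails of the forecasts are not needed to attain it. Our procedure is a theoretical construction: it enumerates exponentially many candidates, and we have not optimized the constants. It remains open whether a polynomial-time method attains $\psi_{\rm CA}$ for every law.

## A Exponential inequalities and sequential aggregation

Adapting a notation of Koolen et al. (2016), write $Z\preceq_\tau b$ if $\mathbb E\,e^{(Z-b)/\tau}\le1$. This implies $\mathbb EZ\le b$ and $\mathbb P(Z>b+\tau t)\le e^{-t}$, and it remains true when $\tau$ increases. By convexity of the exponential, and without independence,

$$Z\preceq_\tau b,\quad Z'\preceq_{\tau'}b'\quad\Longrightarrow\quad Z+Z'\preceq_{\tau+\tau'}b+b'.\tag{2}$$

Put $e_y(z)=|\mathbf 1\{y\le z\}-\mathbf 1\{0\le z\}|$, the indicator of the interval between $0$ and $y$. Put also $f_m(x,z)=|F^m_x(z)-\mathbf 1\{0\le z\}|$ and $f_\lambda=\sum_m\lambda_mf_m$. Then

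$$S(F^\lambda_x,y)=\int\big(f_\lambda(x,z)-e_y(z)\big)^2dz.$$

A *window* is a Borel set $B\subset\mathbb R$ of length $T\in(0,\infty)$. In this appendix, norms and inner products are those of $L^2(B)$. A *predictor* is a measurable function $g:\mathbb R^d\times B\to[0,1]$, with risk $\mathcal R_B(g)=\mathbb E\|g(X,\cdot)-e_Y\|^2$.

Let $(X_t,Y_t)_{t\le n}$ be a sample and write $e_t=e_{Y_t}$. In a sum over $t$, predictors are evaluated at $X_t$. A sequence of predictors $(\hat g_t)$ is *predictable* if $\hat g_t$ is computed from the first $t-1$ observations.

The next lemma uses the potential with multiple learning rates of Gaillard et al. (2014) and Koolen and van Erven (2015). It adds an anticipating step in the spirit of Wei et al. (2016), so that only the response contributes to the second-order term.

**Lemma 1.** *Take finitely many predictors $g_j$, weights $\pi_j>0$ with $\sum_j\pi_j\le1$, and rates $0<\eta_j\le1/(4T)$. There is a predictable sequence such that, for every sample,*

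$$\sum_j\pi_j\exp(\eta_jR_j-\eta_j^2Q_j)\le1,$$

*where $R_j=2\sum_t\langle\hat g_t-e_t,\hat g_t-g_j\rangle$ and $Q_j=4\sum_t\langle e_t,\hat g_t-g_j\rangle^2$.*

*Proof.* Let $\omega_j$ be the $j$-th term of the displayed sum after $t-1$ observations, and fix $x$. For a probability vector $(p_j)$, put $g=\sum_jp_jg_j(x,\cdot)$ and $\alpha_j=2\langle g,g-g_j(x,\cdot)\rangle$. Map $(p_j)$ to the probability vector proportional to $(\eta_j\omega_je^{\eta_j\alpha_j})$. This map is continuous, so it has a fixed point by Brouwer's theorem. We take the lexicographically smallest one, which is a measurable choice, and set $\hat g_t(x,\cdot)=g$. Then

$$\sum_j\eta_j\omega_je^{\eta_j\alpha_j}\big(g-g_j(x,\cdot)\big)=0.\tag{3}$$

At $x=X_t$, put $\beta_j=-2\langle e_t,g-g_j\rangle$, so that $|\eta_j\beta_j|\le1/2$. We use $e^{s-s^2}\le1+s$ for $|s|\le1/2$, then (3), then $e^s(1-s)\le1$:

$$\sum_j\omega_je^{\eta_j(\alpha_j+\beta_j)-\eta_j^2\beta_j^2}\le\sum_j\omega_je^{\eta_j\alpha_j}(1+\eta_j\beta_j)=\sum_j\omega_je^{\eta_j\alpha_j}(1-\eta_j\alpha_j)\le\sum_j\omega_j.$$

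The left side is the sum after $t$ observations, so the sum never increases. ∎

The following conversion is of the type used by Wintenberger (2017).

**Lemma 2.** *Let $(\hat g_t)$ be predictable and $\bar g=n^{-1}\sum_t\hat g_t$. For every fixed predictor $g$,*

$$n\big[\mathcal R_B(\bar g)-\mathcal R_B(g)\big]-\sum_t\Big[2\langle\hat g_t-e_t,\hat g_t-g\rangle-\tfrac12\|\hat g_t-g\|^2\Big]\preceq_{8T}0.$$

*Proof.* Let $D_t=\|\hat g_t-e_t\|^2-\|g-e_t\|^2$ and $s_t=D_t/(8T)$. Then $|s_t|\le1/8$ and $D_t^2\le4T\|\hat g_t-g\|^2$. The $t$-th summand equals $D_t+\frac12\|\hat g_t-g\|^2$, which is at least $8T(s_t+s_t^2)$. Conditionally on the past,

$$\mathbb E_{t-1}e^{-s_t-s_t^2}\le1-\mathbb E_{t-1}s_t\le e^{-\mathbb E_{t-1}s_t}.$$

Hence $\mathbb E\exp\sum_t(\mathbb E_{t-1}s_t-s_t-s_t^2)\le1$. Finally, $\sum_t\mathbb E_{t-1}D_t\ge n[\mathcal R_B(\bar g)-\mathcal R_B(g)]$ by convexity. ∎

If all rates in Lemma 1 equal $1/(8T)$, then $R_j\le8T\log(1/\pi_j)+Q_j/(8T)$. Moreover $Q_j\le4T\sum_t\|\hat g_t-g_j\|^2$. Lemma 2 therefore gives, for each $j$,

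$$\mathcal R_B(\bar g)-\mathcal R_B(g_j)\preceq_{8T/n}\frac{8T}n\log\frac1{\pi_j}.\tag{4}$$

## B Proof of the results of Section 3.1

From now on $a=\log M/N$. The next lemma holds for any nonincreasing integrable $w\ge0$ that vanishes on $[1,\infty)$.

**Lemma 3.** *We have $\psi_{\rm MS}\le2\psi_{\rm CA}$. If $L\ge1$ and $a\le v\le10M^2e^{-L}/N$, then*

$$W(v)\le4\sqrt{Nv}\,\psi_{\rm CA},\qquad\Big(\frac LN\int_0^v\min\{w,w(a)\}^2\Big)^{1/2}\le4\psi_{\rm CA}.$$

*Proof.* The indicator of $(0,a/2)\cap(0,1)$ is admissible, since $\frac12\sqrt M\log M\le M$. The first claim follows by concavity of $W$.

Any $h$ with values in $[0,1]$, supported in $(0,v)$ and with $N\|h\|_2^2\le L/16$ is admissible. Indeed, by Cauchy–Schwarz,

$$N\|h\|_1e^{N\|h\|_2^2}\le\tfrac14\sqrt{NvL}\,e^{L/16}\le\tfrac14M\sqrt{10L}\,e^{-7L/16}\le M.$$

The choice $h=(4\sqrt{Nv})^{-1}\mathbf 1_{(0,v)}$ gives the bound on $W(v)$.

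For the last bound we may assume $w(a)>0$. Put $\bar w=\min\{w,w(a)\}\mathbf 1_{(0,v)}$ and $h=\frac14\sqrt{L/N}\,\bar w/\|\bar w\|_2$. The condition on $v$ forces $L\le6\log M$. Since $\|\bar w\|_2\ge\sqrt a\,w(a)$, we get $h\le\sqrt6/4<1$. So $h$ is admissible, and $\psi_{\rm CA}\ge\int h\bar w$ is the claim. ∎

*Proof of Proposition 1.* The lower bound on $\psi_{\rm CA}$ is Lemma 3 with $L=\log(eM^2/(Nv))$.

Conversely, let $h$ be admissible and $k=N\|h\|_1\le M$. If $k\le1$, then $\int hw\le W(1/N)\le2\psi_{\rm MS}$. Otherwise take $v=kM/N\in[2a,M^2/N]$ and split the integral at $a$ and $v$:

$$\int hw\le\psi_{\rm MS}+\|h\|_2\Big(\int_a^vw^2\Big)^{1/2}+\frac kNw(v).$$

Admissibility gives $\max\{1,N\|h\|_2^2\}\le\log(eM/k)=\log(eM^2/(Nv))$. Also $\int_a^vw^2\ge vw(v)^2/2\ge k^2w(v)^2/(2N)$. Thus each of the last two terms is at most $\sqrt2$ times the supremum in the statement. ∎

## C Proof of Theorem 1

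### C.1 Aggregation on one window

**Proposition 3.** *Let $B$ be a window of length $T$, and let $V=\mathbb E[(\int_Be_Y)^2]$. From two independent samples of size $n$, and without knowing $P$, one can construct a predictor $\hat f$ with the following property. For every $\lambda\in\Lambda_M$,*

$$\mathcal R_B(\hat f)-\mathcal R_B(f_\lambda)\preceq_{CT/n}CA$$

*for each of these values of $A$:*

*(a) $A=T\log M/n$, if $\lambda$ is a vertex of $\Lambda_M$;*

*(b) $A=TM/n$;*

*(c) for any $K\ge1$,*

$$A=\frac Tn\Big[\log M+\frac MK\log(eK)\Big]+\sqrt{\frac Vn}\Big[1+\sum_{m:\,1\le M\lambda_m<K}\lambda_m\sqrt{\log(M\lambda_m)}\Big].$$

The square-root-logarithmic weights in (c) resemble those of the Slope penalty (Bellec et al., 2018). It is essential here that the large coordinates of $\lambda$ are absent from the sum.

*Proof.* We build candidates on the first sample and combine them on the second.

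*Step 1: a least squares candidate.* Lecué (2013) proves the following for a response and $M$ regressors bounded by one. For every $t>0$, with probability at least $1-4e^{-t}$, the risk of least squares over their convex hull exceeds the minimum over that hull by at most $C\max\{\varphi,t/n\}$. Here $\varphi=M/n$ if $M\le\sqrt n$, and $\varphi=\sqrt{\log(eM/\sqrt n)/n}$ otherwise. In both cases $\varphi\le M/n$, so this excess is $\preceq_{C/n}CM/n$.

Apply this for each $z\in B$, with response $e_Y(z)$ and regressors $f_m(\cdot,z)$, choosing the minimizing weights of least norm. By Jensen's inequality in $z$, the resulting predictor satisfies

$$\mathcal R_B(g_{\rm LS})-\mathcal R_B(f_\lambda)\preceq_{CT/n}CTM/n.\tag{5}$$

*Step 2: sequential candidates.* Let $\nu$ be a vector of $M$ nonnegative integers with sum at most $M$, and let $l\in\{1,\dots,n\}$. Put

$$\pi_m=\frac{1+\nu_m}{2M},\qquad I=\Big\lceil\sqrt{\log(2eM)}\Big\rceil,\qquad\eta=\frac1{4TIl}.$$

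Apply Lemma 1 to the indices $(m,i)$ with $1\le m\le M$ and $1\le i\le I$, using the predictor $f_m$, the weight $\pi_m2^{-i}$ and the rate $i\eta$. Let $g_{\nu,l}$ be the average of the resulting sequence.

The quantity $R_{(m,i)}=R_m$ does not depend on $i$, and $Q_{(m,i)}\le Q:=4\sum_t(\int_Be_t)^2$. Given $\lambda$, set

$$i_m=\Big\lceil\sqrt{1+\log_+(\lambda_m/\pi_m)}\Big\rceil\le I,\qquad J=\sum_m\lambda_mi_m\in[1,I].$$

With $p_m=\pi_m2^{-i_m}$ and $x_m=i_m\eta R_m-i_m^2\eta^2Q$, Lemma 1 gives $\sum_mp_me^{x_m}\le1$. When $\lambda_m>0$, the inequality $\log s\le s$ gives

$$\lambda_mx_m\le\lambda_m\log(\lambda_m/p_m)+p_me^{x_m}\le2\lambda_mi_m^2+p_me^{x_m}.$$

Dividing by $i_m\eta$ and summing, we obtain

$$2\sum_t\langle\hat g_t-e_t,\hat g_t-f_\lambda\rangle=\sum_m\lambda_mR_m\le J\eta Q+3J/\eta.$$

The variable $J\eta Q$ is a sum of $n$ independent variables with values in $[0,T]$ and mean $4J\eta V$. Since $e^s\le1+2s$ on $[0,1]$, it satisfies $J\eta Q\preceq_T8J\eta nV$. Lemma 2 and (2) now yield

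$$\mathcal R_B(g_{\nu,l})-\mathcal R_B(f_\lambda)\preceq_{9T/n}J\Big(8\eta V+\frac3{\eta n}\Big).\tag{6}$$

*Step 3: combination.* Let $\hat f$ be the predictor of (4), computed on the second sample. We give weight $1/(3M)$ to each $f_m$, weight $1/3$ to $g_{\rm LS}$, and weight

$$\frac{2^{-l}}{3(M+1)}\binom Ms^{-2}$$

to $g_{\nu,l}$, where $s$ is the number of nonzero entries of $\nu$. Exactly $\binom Ms^2$ vectors $\nu$ have $s$ nonzero entries, so the weights sum to at most one. Claims (a) and (b) follow from (4), (5) and (2).

For (c), consider the candidate with

$$\nu_m=\lfloor M\lambda_m\rfloor\mathbf 1\{M\lambda_m\ge K\},\qquad l=\max\big\{1,\lceil\sqrt{nV}/(TI)\rceil\big\}.$$

We have $l\le n$ because $V\le T^2$. The right side of (6) is then at most $14J\sqrt{V/n}+12TI^2/n$. If $M\lambda_m\ge K$, then $\lambda_m/\pi_m\le2$ and $i_m\le2$. Otherwise $i_m\le3+\sqrt{\log_+(M\lambda_m)}$. So the right side of (6) is at most $CA$.

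Finally, $s\le M/K$ gives $\log\binom Ms\le(M/K)\log(eK)$, and $Tl/n\le T/n+\sqrt{V/n}$. The cost (4) of this candidate is therefore also at most $CA$. We conclude by (2). ∎

### C.2 The aggregate

Take four disjoint blocks of $n=\lfloor N/4\rfloor$ observations, so that $n\ge4$ and $N\le5n$. Put $r=\lceil\log(12M/\delta)\rceil$. Truncation at an order statistic of a separate block is borrowed from trimmed mean estimation (Lugosi and Mendelson, 2021).

1. Let $\hat\mu$ be a median of the responses in block 1. Translate all responses and forecasts so that $\hat\mu=0$.
2. Let $z(j)$ be the $j$-th largest $|Y_i|$ in block 2, with $z(j)=0$ for $j>n$. For $k\ge0$ put $j_k=\max\{r,\lceil M^2e^{-2^k}\rceil\}$. Let $k^*$ be the first $k$ with $j_k=r$.
3. Form the central window $\{|z|<z(j_0)\}$ and the windows $B_k=\{z(j_k)\le|z|<z(j_{k+1})\}$ for $0\le k<k^*$, ignoring empty ones. On each window, compute $\hat f$ by Proposition 3 from blocks 3 and 4. Set $\hat f=0$ for $|z|\ge z(r)$.
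4. For each $x$, consider the function equal to $\hat f(x,z)$ for $z<0$ and to $1-\hat f(x,z)$ for $z\ge0$. On $(-z(r),z(r))$, replace it by its $L^2$ projection onto the nondecreasing functions with values in $[0,1]$. The right-continuous version is the distribution function $\hat F_x$.

The set onto which we project is closed and convex, and it contains the restriction of every $\mathbf 1\{y\le\cdot\}$. The projection therefore cannot increase the score. For every $\lambda$,

$$\mathcal R(\hat F)-\mathcal R(F^\lambda)\le\mathbb E_Y\big(|Y|-z(r)\big)_++\sum_B\big[\mathcal R_B(\hat f)-\mathcal R_B(f_\lambda)\big],\tag{7}$$

where the sum runs over all windows. The subscript $Y$ indicates integration over a fresh response.

If $W(1)=0$, then $Y$ is constant and $\hat F$ has zero risk. We assume $W(1)>0$ from now on.

### C.3 The first two blocks

Condition on block 1. Let $q$ be the nonincreasing function on $(0,1)$ such that $q(U)$ has the law of $|Y-\hat\mu|$ for $U$ uniform, and extend it by zero. Let $W^q$ and $\psi^q_\bullet$ be the quantities of Section 3.1 with $q$ in place of $w$.

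Let $\mu=G^{-1}(1/2)$. The variable $|Y-\mu|$ has mean $W(1)/2$ and is stochastically smaller than $w(U)$. Hence $q\le w+|\hat\mu-\mu|$ almost everywhere on $(0,1)$.

Concavity gives $tW(1)\le W(t)$ for $t\le1$. If $h$ is admissible, so is the constant function $\|h\|_1$, and thus $\|h\|_1W(1)\le\psi_{\rm CA}$. It follows that

$$W^q\le\Gamma_0W,\qquad\psi^q_\bullet\le\Gamma_0\psi_\bullet,\qquad\text{where }\Gamma_0=1+|\hat\mu-\mu|/W(1).\tag{8}$$

If $\Gamma_0>1+t$, at least half of the responses in block 1 are farther than $tW(1)$ from $\mu$. For $t\ge1$, Markov's inequality and a union bound show that this has probability at most $2^n(2t)^{-n/2}$. Since $n\ge4$ and $\delta\ge e^{-5n}$,

$$\mathbb E\Gamma_0\le C,\qquad\mathbb P(\Gamma_0>C)\le\delta/3.\tag{9}$$

In block 2, write $|Y_i|=q(U_i)$ with independent uniform $U_i$. Then $z(j)=q(U_{(j)})$, where $U_{(j)}$ is the $j$-th smallest of them. Put

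$$\Gamma=\max_{r\le j\le n}\max\Big\{\frac{nU_{(j)}}j,\frac j{nU_{(j)}}\Big\},$$

with $\Gamma=1$ if $r>n$. By the binomial Chernoff bounds, each of the two ratios exceeds $t\ge2e$ with probability at most $(e/t)^j$. Hence $\mathbb P(\Gamma>t)\le4(e/t)^r$. Conditionally on block 1, this gives

$$\mathbb E\Gamma\le C,\qquad\mathbb P(\Gamma>e^2)\le\delta/3.\tag{10}$$

Because $q(u)\le W^q(u)/u$, we have for all $j\ge r$

$$\frac{z(j)}n\le\Gamma\,\frac{W^q(j/n)}j,\qquad\mathbb P_Y\big(|Y|>z(j)\big)\le\frac{\Gamma j}n.\tag{11}$$

### C.4 Summation over the windows

Condition on blocks 1 and 2, and put $\Omega=W^q(r/n)$ and $\Psi=\psi^q_{\rm CA}$. By (11), the first term of (7) is at most $W^q(\Gamma r/n)\le\Gamma\Omega$. The windows have total length $2z(r)$, and

$$rz(r)/n\le\Gamma\Omega.\tag{12}$$

We claim that

$$\Delta_\bullet\preceq_{C\Gamma\Omega/r}C\Gamma(\psi^q_\bullet+\Omega).\tag{13}$$

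By (2), (7) and (12), it suffices to bound the sum over the windows of the quantities $A$ of Proposition 3. Since $\log M\le r$, the terms $T\log M/n$ sum to at most $2\Gamma\Omega$. With (a), this proves (13) for MS.

For CA, fix an optimal $\lambda$. Lemma 3 with $L=1$ and $v=j/n$, together with (11), gives

$$z(j)/n\le C\Gamma\Psi/\sqrt j\qquad\text{for }r\le j\le2M^2/e.\tag{14}$$

For $k<k^*$ we have $M^2e^{-2^k}>r$. Consequently

$$2^k\le2\log M,\qquad j_k\le2M^2e^{-2^k}.\tag{15}$$

*The central window.* We use (b), so $A=2z(j_0)M/n$. If $j_0=r$, then $r\ge M^2/e\ge M/2$, and (12) gives $A\le4\Gamma\Omega$. Otherwise (14) applies, and $j_0\ge M^2/e$ gives $A\le C\Gamma\Psi$.

*The other windows.* Let $T_k$ and $V_k$ be the values of $T$ and $V$ for $B_k$. We use (c) with $K_k=\exp(2^{k+1})$. Since $j_{k+1}\ge M^2/K_k$, (14) yields

$$\frac{T_k}n\,\frac M{K_k}\log(eK_k)\le C\Gamma\Psi\,(1+2^{k+1})e^{-2^k}.$$

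These terms sum to at most $C\Gamma\Psi$.

It remains to treat the terms involving $V_k$. We have

$$\int_{B_k}e_Y\le\min\{|Y|,q(a)\}\,\mathbf 1\{|Y|>z(j_k)\}+z(r)\,\mathbf 1\{|Y|>q(a)\}.$$

The two events have probabilities at most $\Gamma j_k/n$ and $a$. As $q$ is nonincreasing,

$$\sqrt{V_k}\le\Big(\Gamma\int_0^{j_k/n}\min\{q,q(a)\}^2\Big)^{1/2}+z(r)\sqrt a.$$

By (15), Lemma 3 applies to the first term with $L=2^k$. For the second, (15) gives $\sqrt{a/n}\le\sqrt2\,2^{-k/2}\log M/n$, and we use (12). Thus

$$\sqrt{V_k/n}\le C\Gamma(\Psi+\Omega)\,2^{-k/2}.$$

Write $t_m=\log_+(M\lambda_m)$. For $t>0$ we have $\sum_{k:\,2^{k+1}>t}2^{-k/2}\le5/\sqrt t$. Exchanging the sums therefore gives

$$\sum_{k\ge0}2^{-k/2}\Big[1+\sum_{m:\,t_m<2^{k+1}}\lambda_m\sqrt{t_m}\Big]\le4+5\sum_m\lambda_m=9.$$

This proves (13) for CA.

*Conclusion.* Since $r\ge\log(3/\delta)$, (13) and (8) give

$$\Delta_\bullet\le C\Gamma\Gamma_0\big[\psi_\bullet+W(r/n)\big],$$

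both in conditional expectation and with conditional probability at least $1-\delta/3$. By concavity, $W(r/n)\le C[\psi_{\rm MS}+W(\log(1/\delta)/N)]$. We finish with $\psi_{\rm MS}\le2\psi_{\rm CA}$, (9) and (10). ∎

## D Proof of Theorem 2

### D.1 A polytope with few vertices

The next lemma is a version of a theorem of Litvak et al. (2005). We give a short proof using ε-nets, as in Naszódi (2019).

**Lemma 4.** *There is a universal $C_1\ge1$ with the following property. For $k\ge1$ and $L\ge0$, there are at most $C_1ke^{2L}$ points of $\{-1,1\}^k$ whose convex hull contains every $\theta$ with $\|\theta\|_\infty\le1/2$ and $\|\theta\|_2^2\le L$.*

*Proof.* Fix such a $\theta$ and a vector $v\ne0$. Let $\rho_\theta$ be the product law on $\{-1,1\}^k$ with mean $\theta$. Under this law, $Z=\langle v,\sigma-\theta\rangle$ is a sum of independent centered variables, each with kurtosis at most $3$. Hence $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}$. Since $\mathbb EZ_+=\mathbb E|Z|/2$, Cauchy–Schwarz gives $\rho_\theta(Z\ge0)\ge1/12$. A second use of Cauchy–Schwarz gives

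$$\frac1{144}\le\rho_0(Z\ge0)\prod_i(1+\theta_i^2)\le e^L\rho_0(Z\ge0).$$

So every closed half-space containing $\theta$ has $\rho_0$-mass at least $\varepsilon=e^{-L}/144$.

By the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), some set of at most $C(k/\varepsilon)\log(1/\varepsilon)$ points of $\{-1,1\}^k$ meets every closed half-space of $\rho_0$-mass at least $\varepsilon$. No such $\theta$ can be strictly separated from this set, so all of them lie in its convex hull. ∎

### D.2 Laws with a prescribed marginal

Let $X$ be uniform on $(-1,1)$, with any further covariates held constant. Take disjoint cells $A_1,\dots,A_k\subset(0,1)$ and $\theta\in[-1,1]^k$. Put $\theta(x)=\operatorname{sign}(x)\,\theta_i$ if $|x|\in A_i$, and $\theta(x)=0$ otherwise. Let $F^{[\theta]}_x$ give

$$\text{mass }\frac{1+\theta(x)}2\text{ to }G^{-1}\Big(1-\frac{|x|}2\Big),\qquad\text{mass }\frac{1-\theta(x)}2\text{ to }G^{-1}\Big(\frac{|x|}2\Big).$$

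The map $\theta\mapsto F^{[\theta]}$ is affine. Since $\theta(x)$ is odd, $\mathbb E[F^{[\theta]}_X]=G$. So the law $P_\theta$ with conditional distribution $F^{[\theta]}$ has $Y\sim G$.

We now use Assouad's argument. Fix amplitudes $b_i\in(0,1]$, let $\theta$ be uniform on $\prod_i\{-b_i,b_i\}$, and put

$$H_i=\frac{b_i^2}4\int_{A_i}w,\qquad H=\sum_iH_i.$$

Suppose that the benchmark contains all these $F^{[\theta]}$, so that the regret is given by (1). Suppose also that changing one sign changes the law of the sample by at most $1-\beta$ in total variation.

On $\{|X|\in A_i\}$, the two possible models are at squared distance $4H_i$ in the norm of (1). Let $\hat\theta_i$ correspond to the one nearer to $\hat F$. Then

$$\Delta_\bullet\ge\sum_iH_i\mathbf 1\{\hat\theta_i\ne\theta_i\},\qquad\mathbb P(\hat\theta_i\ne\theta_i)\ge\beta/2.$$

The sum lies in $[0,H]$ and has mean at least $\beta H/2$. Hence, for some $\theta$,

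$$\mathbb P_\theta(\Delta_\bullet\ge\beta H/4)\ge\beta/4.\tag{16}$$

When $k=1$, the same argument gives a $\theta$ with $\mathbb P_\theta(\Delta_\bullet\ge H)\ge\beta/2$.

### D.3 Three choices of cells

A dictionary with fewer than $M$ elements is completed by repetition.

*The confidence term.* Take one cell $(0,t)$ with $t=\min\{1/2,\log(1/\delta)/(4N)\}$, take $b_1=1$, and use the dictionary $\{F^{[-1]},F^{[1]}\}$. The cell contains no observation with probability $(1-t)^N\ge\sqrt\delta$, so we may take $\beta=\sqrt\delta$. Then $\beta/2>\delta$ and $H\ge W(\log(1/\delta)/N)/16$.

*The term $\psi_{\rm MS}$.* Let $k=\lfloor\log_2M\rfloor$. Divide $(0,\min\{1,k/(4N)\})$ into $k$ equal cells and take $b_i=1$. The dictionary consists of the $2^k$ models $F^{[\theta]}$. Each cell is visited with probability at most $1/4$, so we may take $\beta=3/4$. The probability in (16) exceeds $1/8$, and $H\ge c\psi_{\rm MS}$.

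These two constructions apply to both MS and CA. The better of them proves the theorem for MS.

*The term $\psi_{\rm CA}$.* Choose an admissible $h$ with $\int hw\ge\psi_{\rm CA}/2$. For $j\in\mathbb Z$, put

$$E_j=\{u>1/N:\ 2^j\le w(u)<2^{j+1}\},\qquad k_j=\Big\lfloor\frac N{C_1}\int_{E_j}h\Big\rfloor.$$

Whenever $k_j\ge1$, divide $E_j$ into $k_j$ cells of equal length. Every cell has length at least $1/N$. Take $b_i=\frac14(N|A_i|)^{-1/2}\le1/4$. Then

$$k=\sum_jk_j\le\frac{N\|h\|_1}{C_1},\qquad L:=\sum_ib_i^2=\sum_{j:\,k_j\ge1}\frac{k_j^2}{16N|E_j|}\le\frac{N\|h\|_2^2}{16},$$

where the last step is Cauchy–Schwarz on each $E_j$. Admissibility gives $C_1ke^{2L}\le M$. If $k\ge1$, Lemma 4 provides a dictionary of at most $M$ models $F^{[\sigma]}$ whose convex hull contains $F^{[\theta]}$ for every $\theta\in\prod_i\{-b_i,b_i\}$. If $k=0$, set $H=0$.

Changing one sign produces a Kullback–Leibler divergence of at most

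$$N|A_i|\,b_i\log\frac{1+b_i}{1-b_i}\le\frac83N|A_i|b_i^2=\frac16.$$

By Pinsker's inequality we may take $\beta=0.7$, so the probability in (16) again exceeds $1/8$. Moreover $H\ge(64N)^{-1}\sum_j2^jk_j$.

A nonempty $E_j$ satisfies $2^j\le w(1/N)\le NW(1/N)$. Therefore

$$\int hw\le W(1/N)+\frac{C_1}N\sum_{j:\,E_j\ne\emptyset}2^{j+1}(k_j+1)\le(1+4C_1)W(1/N)+128\,C_1H.$$

Since $W(1/N)\le2\psi_{\rm MS}$, this shows $\psi_{\rm CA}\le C(\psi_{\rm MS}+H)$. The best of the three constructions proves the theorem for CA. ∎

## E Proofs for Sections 3.4 and 4

*Proof of Corollary 2.* The aggregate of Theorem 1 does not depend on $G$, so the minimax regret has the order of $\sup_G\psi_\bullet$. The dictionaries of Theorem 2 satisfy $\mathbb E[m_1(F^m_X)^p]\le\mathbb E|Y|^p$ by Jensen's inequality, which proves the last claim.

If $\mathbb E|Y|^p\le1$, then $\|w\|_p\le2$. With $p'=p/(p-1)$, Hölder's inequality gives $\psi_{\rm MS}\le2a^{1-1/p}$ and $\psi_{\rm CA}\le2\sup_h\|h\|_{p'}$. For an admissible $h$, write $k=N\|h\|_1$ and $L=N\|h\|_2^2$. Then $L\le k\le Me^{-L}$, and so $L\le2\log M$.

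If $p\le2$, then $\|h\|_{p'}^{p'}\le L/N\le2a$. If $p>2$, interpolation gives

$$\|h\|_{p'}\le\min\Big\{\sqrt{L/N},\ \big(Me^{-L}/N\big)^{1-2/p}(L/N)^{1/p}\Big\}.$$

The second bound is always at most $C_pM^{1-2/p}/N^{1-1/p}$. When $M>\sqrt N$, put $L_0=\log(eM/\sqrt N)$. Using the first bound for $L\le L_0$ and the second for $L>L_0$ gives $C_p\sqrt{L_0/N}$.

For the lower bounds, let $Y=\pm t^{-1/p}$ with probability $t/2$ each, and $Y=0$ otherwise. Then $w=t^{-1/p}\mathbf 1_{(0,t)}$ almost everywhere. We use three choices:

- The choice $t=a$ gives $2\psi_{\rm CA}\ge\psi_{\rm MS}=a^{1-1/p}$.
- For $M\le\sqrt N$, take $t=M^2/N$ and $h=(2M)^{-1}\mathbf 1_{(0,t)}$.
- For $M>\sqrt N$, take $t=1$ and the constant $h=\frac14\sqrt{L_0/N}$.

Both functions $h$ are admissible, and they give the stated orders. ∎

*Proof of Proposition 2.* Put $\pi=2\delta/N$, $b=\pi^{-1/p}$ and $\gamma=b/N\le1$. Let $Y=0$ and let $X$ be Bernoulli with parameter $\pi$. Let $F^1_x$ and $F^2_x$ be the point masses at $bx$ and $\gamma(1-x)$. The moment conditions hold. The mixture with weight $s$ on $F^2$ has risk

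$$\pi b(1-s)^2+(1-\pi)\gamma s^2.$$

With probability at least $1-e^{-2\delta}>\delta$, some validation point has $X_i=1$. Both procedures then choose $s>1/2$. Their regret is at least $(1-\pi)\gamma/4-\pi b\ge\gamma/8$, and $\gamma=(2\delta)^{-1/p}N^{-1+1/p}$. ∎
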